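# On the price of equivariance under cellwise contamination in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a high-dimensional vector are $M$-dependent, its geometric median nearly coincides with its mean, and so offers no protection against outlying cells. We determine how much of this failure is forced by rotation equivariance. Let each cell be replaced independently with a fixed probability below one half, with $M$-dependent clean and replacement values. Given polynomially many observations, the smallest worst-case squared error per component of an equivariant estimator of the clean mean has exact order $M+1$, in every dimension $p$. Without equivariance it has order one. The upper bound is attained by a new median, which can be made affine equivariant under a density condition. In contrast, already for $M=0$ the error of the geometric median is unbounded, and that of the projection median is at least of order $p$.

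## 1 Introduction

Schwank and Drton (2025) proved that the geometric median of an $M$-dependent vector in $\mathbb R^p$ lies within $\mathcal O(1/p)$ of the mean in each component, under moment and density conditions. They pointed out an unwelcome consequence. Contaminating individual cells can preserve $M$-dependence, and then the geometric median follows the contaminated mean. They suggested that robustness may be governed by the dependence structure of the contamination.

The usual remedy is to treat each coordinate separately. This gives up equivariance, and it is unavailable if the observations were rotated or linearly mixed in an unknown way after being contaminated. Must every estimator with the symmetries of the geometric median share its fate?

We show that the range of dependence decides the answer. Equivariance multiplies the optimal squared error by a factor of order $M+1$, and the dimension plays no role. For bounded $M$, where the geometric median collapses onto the mean, equivariance therefore costs only a constant factor. Related work and the limits of our results are treated in Section 5. The appendix contains the proofs.

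## 2 Background and notation

We observe independent copies $\mathbf x_1,\dots,\mathbf x_n$ of the vector $\mathbf X\in\mathbb R^p$ with components
$$X_i=(1-d_i)X_{0,i}+d_iZ_i .\tag{1}$$
Here $\mathbf X_0$ is the clean vector, $\mathbf Z$ holds the replacement values, and $\mathbf d\in\{0,1\}^p$ is independent of $(\mathbf X_0,\mathbf Z)$. The model goes back to Alqallaf et al. (2009). The target is $\boldsymbol\mu_0:=\mathrm E[\mathbf X_0]$, and the loss is
$$\operatorname{err}(\hat{\boldsymbol\mu}):=\tfrac1p\|\hat{\boldsymbol\mu}-\boldsymbol\mu_0\|^2,$$
where $\|\cdot\|$ is the Euclidean norm.

An estimator is *orthogonally equivariant* if applying $\mathbf x\mapsto A\mathbf x+\mathbf a$ to all observations transforms the estimate in the same way, for every orthogonal $A$ and every $\mathbf a$. It is *affine equivariant* if this holds for every invertible $A$.

A sequence $(Y_i)$ is *$M$-dependent* if $(Y_i)_{i\le k}$ is independent of $(Y_i)_{i>k+M}$ for each $k$. For vectors of length $p$, the choice $M=p-1$ imposes no restriction. We write $\mathbf 1$ for a vector of ones and $|\mathbf b|$ for the number of ones in a binary vector $\mathbf b$. We use the function
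$$\psi(t):=t/\sqrt{1+t^2},$$
which satisfies $|\psi(t)|\le\min(|t|,1)$, $\psi'(t)=(1+t^2)^{-3/2}$ and $|\psi''|\le1$.

Throughout, $0<\varepsilon\le\varepsilon_0<\frac12$ and $\omega:=\varepsilon(1-2\varepsilon)/4$. The letter $B$ denotes constants that may change from line to line and never depend on $n,p,M$ or $\varepsilon$.

## 3 Theoretical results

Table 1 summarizes our findings for the following class of models.

**Definition 3.1.** Model (1) belongs to $\mathcal C(M,\varepsilon)$ if the $d_i$ are independent Bernoulli$(\varepsilon)$ variables, the sequence of pairs $(X_{0,i},Z_i)_{i\le p}$ is $M$-dependent, and $\operatorname{Var}[X_{0,i}]\le1$ for all $i$. It belongs to $\mathcal C(M,\varepsilon,\kappa)$ if, in addition, every linear function of $\mathbf X_0$ with variance one has a density bounded by $\kappa$.

No moments of $\mathbf Z$ are required. Cell probabilities below $\varepsilon$ are covered, since $Z_i$ may equal $X_{0,i}$ with positive probability. All log-concave distributions satisfy the density condition with $\kappa=1$ (Lovász and Vempala, 2007, Lemma 5.5).

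| Estimator | Worst-case loss | Reference |
|---|---|---|
| Population geometric median, $M=0$ | infinite | Proposition 4.1 |
| Population projection median, $M=0$ | at least of order $p$ | Proposition 4.1 |
| Best equivariant estimator | order $M+1$ | Theorems 3.3 and 3.4 |
| Best unrestricted estimator | order $1$ | Corollary 3.5 |

*Table 1: Results for fixed $\varepsilon$, large $p$, $M<p$ and $n\ge Bp^2/(M+1)$.*

An equivariant estimator has to find good coordinates on its own. It is natural to search for affine functions $\ell$ such that $\ell(\mathbf X)$ is usually near zero, in the hope that $\ell(\boldsymbol\mu_0)$ is small. This hope fails. Take $\mathbf X=\mathbf X_0+z\mathbf d$ with $\mathbf X_0$ standard normal and $z$ large. Then
$$\ell(\mathbf x)=x_1+\frac1{z\sqrt p}\sum_{i>1}(x_i-\varepsilon z)$$
is about as concentrated as $x_1$, yet $\ell(\boldsymbol\mu_0)\approx-\varepsilon\sqrt p$.

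This $\ell$ fluctuates with the number of contaminated cells. Our central lemma shows that every displaced function must do so. To state it, write
$$d_i=\zeta_i\,\frac{1+r_i}2,\qquad N:=\sum_{i=1}^p\zeta_ir_i,\tag{2}$$
with Bernoulli$(2\varepsilon)$ variables $\zeta_i$ and uniform signs $r_i$, all independent of each other and of $(\mathbf X_0,\mathbf Z)$.

**Lemma 3.2.** *Consider a model in $\mathcal C(M,\varepsilon)$. Let $\ell$ be an affine function such that $T:=\ell(\mathbf X)$ satisfies*
$$\mathrm E[\min(T^2,1)]\le\varepsilon+3\omega,\qquad|\mathrm E[\psi(T)]|\le\varepsilon+3\omega.\tag{3}$$
*Put $v:=\operatorname{sd}[\ell(\mathbf X_0)]$. Then, with $B$ depending only on $\varepsilon_0$,*
$$|\ell(\boldsymbol\mu_0)|\le6\,|\mathrm E[\psi(T)N]|+B\big(\varepsilon\sqrt{1+\varepsilon M}+v\sqrt\varepsilon\big).$$
*In $\mathcal C(M,\varepsilon,\kappa)$ we also have $v\le B\kappa\sqrt{\varepsilon(1+\varepsilon M)}$.*

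The variable $N$ is unobserved, but it is the same for all $\ell$. If many functions are displaced, they share a common factor, which produces a large eigenvalue in an observable covariance matrix.

This suggests the following estimator. Call an affine function $\ell$ *admissible* if
$$\frac1n\sum_{j=1}^n\min(\ell(\mathbf x_j)^2,1)\le\varepsilon+2\omega,\qquad\Big|\frac1n\sum_{j=1}^n\psi(\ell(\mathbf x_j))\Big|\le\varepsilon+2\omega.$$
For a tuple $\boldsymbol\ell=(\ell_1,\dots,\ell_p)$, let $\lambda(\boldsymbol\ell)$ be the largest eigenvalue of the sample covariance matrix, with divisor $n$, of the $n$ vectors $(\psi(\ell_k(\mathbf x_j)))_{k\le p}$. Define the outlyingness of a point $\mathbf m$ by
$$O(\mathbf m):=\sup_{\boldsymbol\ell}\Big\{\frac1p\sum_{k=1}^p\ell_k(\mathbf m)^2-300\,\varepsilon\,\lambda(\boldsymbol\ell)\Big\}.\tag{4}$$
We minimize this convex function in two versions.

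- For $\hat{\boldsymbol\mu}_{\rm aff}$, the supremum runs over all tuples of admissible functions.
- For $\hat{\boldsymbol\mu}_{\rm orth}$, it runs over those whose gradients are mutually orthogonal and have length $\sqrt\omega$.

If the set of minimizers is nonempty and compact, we take its centroid within its affine hull. Otherwise we take the sample mean. By construction, $\hat{\boldsymbol\mu}_{\rm aff}$ is affine equivariant and $\hat{\boldsymbol\mu}_{\rm orth}$ is orthogonally equivariant. Both are measurable because (4) is semialgebraic in $\mathbf m$ and the data. Neither uses $M$ or the order of the components.

**Theorem 3.3.** *For each $\delta\in(0,1)$ there is $B=B(\varepsilon_0,\delta)$ such that, for $n\ge Bp/\varepsilon^2$ and every model in $\mathcal C(M,\varepsilon)$,*
$$\operatorname{err}(\hat{\boldsymbol\mu}_{\rm orth})\le B\Big(\varepsilon(M+1)+\frac{p^2}n\Big)$$
*with probability at least $1-\delta$. The same holds for $\hat{\boldsymbol\mu}_{\rm aff}$ on $\mathcal C(M,\varepsilon,\kappa)$, with $B$ also depending on $\kappa$.*

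The growth in $M$ cannot be avoided. Within a block of $M+1$ dependent cells, contamination can create a mirror symmetry whose mirror lies far from the clean mean. An equivariant estimator cannot prefer one side.

**Theorem 3.4.** *Let $0\le M<p$ and $n\ge1$. For each of the following values of $\varrho$, there is a model in $\mathcal C(M,\varepsilon,1)$ under which every orthogonally equivariant estimator has loss at least $\varrho$ with probability at least $\frac13$.*

*(a) $\varrho=\varepsilon^2(M+1)/32$.*

*(b) $\varrho=\varepsilon(M+1)/4096$, provided that $\varepsilon(M+1)\ge1800+3\log(6np)$.*

*(c) $\varrho=\varepsilon^4(M+1)/(512\log(4np))$. Here one can take $\mathbf X_0\sim\mathcal N(\boldsymbol\mu_0,I_p)$ and $\mathbf Z$ independent of $\mathbf X_0$.*

For fixed $\varepsilon$, part (c) shows that dependence among the outliers alone causes the full effect, up to a logarithm.

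Let $\varrho_{\rm eq}$ be the infimum of all $\varrho$ for which some orthogonally equivariant estimator satisfies $\mathrm P(\operatorname{err}>\varrho)\le\frac14$ throughout $\mathcal C(M,\varepsilon)$. Define $\varrho_{\rm all}$ in the same way without requiring equivariance.

**Corollary 3.5.** *Let $M<p$ and $n\ge B\max\{p/\varepsilon^2,\ p^2/(\varepsilon(M+1))\}$, with $B=B(\varepsilon_0)$ large enough. Then $\varepsilon/8\le\varrho_{\rm all}\le B\varepsilon$ and*
$$\max\Big\{\frac\varepsilon8,\ \frac{\varepsilon^2(M+1)}{32}\Big\}\le\varrho_{\rm eq}\le B\,\varepsilon(M+1).$$
*The ratio $\varrho_{\rm eq}/\varrho_{\rm all}$ has exact order $M+1$ if $\varepsilon$ is fixed, if $M$ is bounded, or if the condition of Theorem 3.4(b) holds. The same statements hold for affine equivariant estimators on $\mathcal C(M,\varepsilon,\kappa)$ for each fixed $\kappa\ge1$.*

## 4 Examples

Two classical equivariant medians miss the rate of Theorem 3.3 in the simplest possible model. The geometric median $\mathbf m_G$ minimizes $\mathrm E\|\mathbf X-\mathbf m\|$. A projection median $\mathbf m_P$ (Tyler, 1994; Zuo, 2003) minimizes
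$$\sup_{\|\mathbf u\|=1}\frac{|\langle\mathbf u,\mathbf m\rangle-\operatorname{med}\langle\mathbf u,\mathbf X\rangle|}{\operatorname{MAD}\langle\mathbf u,\mathbf X\rangle},\tag{5}$$
where MAD is the median absolute deviation from the median.

**Proposition 4.1.** *Let $\mathbf X_0\sim\mathcal N(\mathbf 0,I_p)$ and $\mathbf Z=\mathbf X_0+z\mathbf 1$, a model in $\mathcal C(0,\varepsilon,1)$.*

*(a) If $(1-\varepsilon)^p<\varepsilon$, then $\|\mathbf m_G\|\to\infty$ as $z\to\infty$.*

*(b) If $z=\sqrt p/8$, then $\|\mathbf m_P\|\ge\varepsilon p/16-4$.*

The proof of (b) shows that the projection median is also drawn towards the contaminated mean. Criterion (5) examines one direction at a time, whereas (4) uses the correlations among $p$ directions.

## 5 Discussion

Equivariance is widely regarded as incompatible with cellwise robustness (Agostinelli et al., 2015; Hubert et al., 2026). Two theorems support this view.

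- Raymaekers and Rousseeuw (2024) show that orthogonally equivariant estimators break down when a fraction of about $1/p$ of the cells is replaced. Their adversary chooses the positions, which are random here.
- Alqallaf et al. (2009) prove a breakdown bound of order $1/p$ for random positions. It applies to affine equivariant estimators that are "$\delta$-consistent at infinity", meaning that they follow any sufficient majority of the data moving to $+\infty$ in all coordinates. Our estimators are not bound to do so, since they may leave the convex hull of the data.

Chen and Cherapanamjeri (2023) quantify the cost of affine equivariance under heavy tails and rowwise outliers. Liu et al. (2021) study cellwise corruption without an equivariance constraint. We know of no earlier minimax rate for equivariant estimators under cellwise contamination.

Several ingredients are borrowed. Minimizing an outlyingness rests on the idea of Stahel (1981) and Donoho (1982). Data-driven coordinates appear in Chakraborty and Chaudhuri (1996) and in independent component analysis. Large eigenvalues serve as evidence of rowwise corruption in Diakonikolas et al. (2016) and Lai et al. (2016). Extracting random signs as in (2) is the classical route to the Kolmogorov–Rogozin inequality. The construction for Theorem 3.4(b) is a truncated Gaussian representation of the Curie–Weiss model.

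Independence of the positions cannot simply be weakened to $M$-dependence. Add $z$ to one uniformly chosen cell among the first $M+1$ components of a standard normal vector. Each cell is contaminated with probability at most $1/(M+1)$. The resulting law is symmetric about the hyperplane $x_1+\dots+x_{M+1}=z$, so every orthogonally equivariant estimator errs by at least $z/\sqrt{M+1}$ with probability at least $\frac12$.

Three questions remain open. We do not know whether the term $p^2/n$ in Theorem 3.3 is needed. Our bounds do not match when $\varepsilon\to0$ and $1\ll M\ll\log(np)/\varepsilon$. Finally, we have no polynomial-time algorithm for minimizing (4).

# Supplementary Material

## A Proofs and additional Lemmas

Put $\gamma:=(1-2\varepsilon_0)/8$ and $L:=1+\varepsilon M$. The definition of $\omega$ gives
$$2\gamma\varepsilon\le\omega\le\varepsilon/4,\qquad\varepsilon+3\omega\le\min(2\varepsilon,\tfrac12-\gamma).\tag{6}$$

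### A.1 Proof of Theorem 3.3

Represent each observation as in (2), so that the pairs $(\mathbf x_j,N_j)$ are independent copies of $(\mathbf X,N)$. Note that
$$\mathrm E[N]=0,\qquad\mathrm E[N^2]=2\varepsilon p,\qquad\mathrm E[N^4]\le3(2\varepsilon p)^2+2\varepsilon p.$$
Let $\ell_k^*(\mathbf x):=\sqrt\omega\,(x_k-\mu_{0,k})$. Conditioning on $d_k$ and using $|\psi(t)-t|\le t^2/2$, we obtain
$$\mathrm E[\min(\ell_k^*(\mathbf X)^2,1)]\le\varepsilon+\omega,\qquad|\mathrm E[\psi(\ell_k^*(\mathbf X))]|\le\varepsilon+\omega.\tag{7}$$

For $n\ge Bp/\varepsilon^2$, each of the following events has probability at least $1-\delta/4$.

1. For all affine $\ell$, the sample averages of $\min(\ell^2,1)$ and $\psi(\ell)$ are within $\omega$ of their expectations.
2. $\Delta:=\sup_\ell\big|\frac1n\sum_j\psi(\ell(\mathbf x_j))N_j-\mathrm E[\psi(\ell(\mathbf X))N]\big|\le B\sqrt{\varepsilon p^2/n}$.
3. $\frac1n\sum_jN_j^2\le4\varepsilon p$.
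4. $\lambda(\boldsymbol\ell^*)\le B\varepsilon(M+1)$.

The first two follow from Lemma A.2 and Markov's inequality, as $\min(t^2,1)$ is a sum of two bounded monotone functions. The third follows from Chebyshev's inequality. The fourth follows from (7) and Lemma A.3, because $\mathbf X$ is $M$-dependent.

Assume all four events occur. Then every $\ell_k^*$ is admissible, and every admissible function satisfies (3). Taking $\ell$ to be a large constant in the definition of $\Delta$ shows that $\bar N:=\frac1n\sum_jN_j$ satisfies $|\bar N|\le\Delta$.

Fix a tuple $\boldsymbol\ell$ occurring in (4), and set
$$c_k:=\frac1n\sum_j\psi(\ell_k(\mathbf x_j))(N_j-\bar N),\qquad v_k:=\operatorname{sd}[\ell_k(\mathbf X_0)].$$
Then $c_k$ is within $2\Delta$ of $\mathrm E[\psi(\ell_k(\mathbf X))N]$. Lemma 3.2 yields
$$\ell_k(\boldsymbol\mu_0)^2\le72c_k^2+B(\Delta^2+\varepsilon^2L+\varepsilon v_k^2).\tag{8}$$

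For a unit vector $\mathbf w$, the number $\sum_kw_kc_k$ is the sample covariance of $\sum_kw_k\psi(\ell_k)$ and $N$. The Cauchy–Schwarz inequality and event 3 therefore give
$$\sum_kc_k^2\le4\varepsilon p\,\lambda(\boldsymbol\ell).$$
In the orthogonal version, $\sum_kv_k^2=\omega\operatorname{tr}\operatorname{Var}[\mathbf X_0]\le\varepsilon p$. In the affine version, Lemma 3.2 gives $v_k^2\le B\varepsilon L$.

Now average (8) over $k$. Since $72\cdot4\le300$, the penalty in (4) absorbs the first term. The tuple was arbitrary, so
$$O(\boldsymbol\mu_0)\le B(\varepsilon p^2/n+\varepsilon^2L).$$
On the other hand, $\boldsymbol\ell^*$ occurs in both versions of (4). Hence, for all $\mathbf m$,
$$O(\mathbf m)\ge\frac\omega p\|\mathbf m-\boldsymbol\mu_0\|^2-B\varepsilon^2(M+1).$$
The lower semicontinuous convex function $O$ thus has a nonempty, compact and convex set of minimizers. For each minimizer, $O(\mathbf m)\le O(\boldsymbol\mu_0)$ and $L\le M+1$ imply
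$$\frac\omega p\|\mathbf m-\boldsymbol\mu_0\|^2\le B\big(\varepsilon p^2/n+\varepsilon^2(M+1)\big).$$
Dividing by $\omega\ge2\gamma\varepsilon$ completes the proof. ∎

### A.2 Proof of Theorem 3.4

Let $K:=M+1$. We use $\lfloor p/K\rfloor$ independent, identically distributed blocks of $K$ consecutive components. They cover at least $p/2$ components. The remaining ones are independent standard normal variables, with independent standard normal replacements. Any such model is $M$-dependent.

Let $R$ be the orthogonal map that fixes the remaining components and acts on each block by $\mathbf x\mapsto\mathbf x-2\bar x\mathbf 1$, where $\bar x$ is the block average.

**Reduction to symmetry.** Suppose the clean mean equals $a\mathbf 1$ on each block. Then $R\boldsymbol\mu_0=-\boldsymbol\mu_0$ and $\|\boldsymbol\mu_0\|^2\ge pa^2/2$. Suppose also that the laws of $(\mathbf x_j)_{j\le n}$ and $(R\mathbf x_j)_{j\le n}$ have total variation distance at most $\frac13$.

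By equivariance, the laws of $\|\hat{\boldsymbol\mu}-\boldsymbol\mu_0\|$ and $\|R\hat{\boldsymbol\mu}-\boldsymbol\mu_0\|=\|\hat{\boldsymbol\mu}+\boldsymbol\mu_0\|$ are then within distance $\frac13$ as well. One of these two norms is always at least $\|\boldsymbol\mu_0\|$. Therefore
$$\mathrm P\big(\operatorname{err}(\hat{\boldsymbol\mu})\ge a^2/2\big)\ge\tfrac13.\tag{9}$$

**The block.** Take $\tau>0$, a random pair $(U,\boldsymbol\xi)\in\mathbb R\times\{0,1\}^K$, and an independent $\mathbf G\sim\mathcal N(\mathbf 0,\frac12I_K)$. On one block, put
$$\mathbf X_0=U\mathbf 1+\mathbf G,\qquad\mathbf Z=\mathbf X_0-\tfrac{K\tau}2\boldsymbol\xi.$$
With $b_i:=d_i\xi_i$, the observed block is
$$\mathbf X=U\mathbf 1-\tfrac{K\tau}2\mathbf b+\mathbf G.\tag{10}$$
The reflection preserves the law of $\mathbf G$. On the other two terms, its only effect is to replace $U$ by $\tau|\mathbf b|-U$. So (10) is invariant in law if $U-\tau|\mathbf b|/2$ is symmetric given $\mathbf b$.

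If $U$ is log-concave with variance at most $\frac12$, then $\mathbf X_0$ is log-concave and the model lies in $\mathcal C(M,\varepsilon,1)$. In (9) we have $a=\mathrm E[U]$.

**Part (a).** Let $\xi_i\sim\text{Bernoulli}(1/(2-\varepsilon))$ and $\eta_i\sim\mathcal N(0,\frac14)$ all be independent, and put
$$\tau=K^{-1/2},\qquad U=\tau\sum_i(\xi_i-\tfrac12+\eta_i).$$
If $b_i=1$, then $\xi_i-\frac12-\frac{b_i}2=0$. If $b_i=0$, this quantity is $\pm\frac12$ with equal probabilities, because
$$\mathrm P(\xi_i=1,d_i=0)=\frac{1-\varepsilon}{2-\varepsilon}=\mathrm P(\xi_i=0).$$
Thus the symmetry is exact.

The log-density of $\xi_i+\eta_i$ has the form $-2t^2+\log(c_1+c_2e^{4t})$ with $c_1,c_2>0$. Its second derivative is at most $-4+16/4=0$. Hence $U$ is log-concave, and $\operatorname{Var}[U]\le\frac12$. Finally, $\mathrm E[U]=\varepsilon\sqrt K/(4-2\varepsilon)\ge\varepsilon\sqrt K/4$, and (9) gives the claim.

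**Part (b).** Put $\nu=\varepsilon K$ and $s^2=8\nu$. For $t\le s^2$, let $\rho(t)=\varepsilon e^{t/s^2-1}$ and $q(t)=\rho(t)/(1+\rho(t))\le\varepsilon$. Let $V$ have density
$$f(t)\propto e^{-t^2/(2s^2)}(1+\rho(t))^K,\qquad t\le s^2.$$
Given $V$, let the $\xi_i$ be independent Bernoulli$(q(V)/\varepsilon)$ variables. Take $U=V/(2s)$ and $\tau=1/s$.

The joint density of $(V,\mathbf b)$ is proportional to $e^{-t^2/(2s^2)}\rho(t)^{|\mathbf b|}$. Given $\mathbf b$, the variable $V$ is therefore $\mathcal N(|\mathbf b|,s^2)$ conditioned on $V\le s^2$. The total variation distance between this law and its reflection about $|\mathbf b|$ is $\mathrm P(V<2|\mathbf b|-s^2\mid\mathbf b)$.

If $|\mathbf b|\le2\nu$, then $s^2-|\mathbf b|\ge6\nu$, and the Gaussian tail bound makes this distance at most $e^{-2\nu}$. Chernoff's bound gives $\mathrm P(|\mathbf b|>2\nu)\le\mathrm P(|\mathbf d|>2\nu)\le e^{-\nu/3}$. The whole sample has at most $np$ blocks, so its distance from its reflection is at most $2np\,e^{-\nu/3}\le\frac13$.

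Next,
$$(\log f)'(t)=\frac{Kq(t)-t}{s^2},\qquad(\log f)''(t)\le-\frac1{s^2}+\frac\nu{s^4}=-\frac7{8s^2}.$$
Hence $V$ is log-concave, and the Brascamp–Lieb inequality gives $\operatorname{Var}[V]\le8s^2/7$. In particular, $\operatorname{Var}[U]\le\frac12$.

Since $q$ increases and $q(0)\ge\varepsilon/4$, the mode of $V$ is at least $\nu/4$. The mean and mode of a unimodal law differ by at most $\sqrt3$ standard deviations (Johnson and Rogers, 1951). For $\nu\ge1800$ this gives $\mathrm E[V]\ge\nu/4-5.3\sqrt\nu\ge\nu/8$. Thus $a^2\ge\nu/2048$, and (9) applies.

**Part (c).** Put $\alpha=\varepsilon/2$ and $\tau=\alpha/\sqrt{K\log(4np)}$. Form an auxiliary block $\mathbf X'$ as in (10), using contamination probability $\alpha$, independent $\xi_i\sim\text{Bernoulli}(1/(2-\alpha))$, and
$$U=\tau\sum_i(\xi_i-\tfrac12),\qquad\mathbf G\sim\mathcal N(\mathbf 0,(1+\alpha)I_K).$$
As in part (a), its law is exactly invariant, and $a:=\mathrm E[U]\ge\tau K\alpha/4$.

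Suppose $|U-a|\le\alpha$. The ratio of the densities of $\mathcal N(U,1+\alpha)$ and $\mathcal N(a,1)$ is everywhere at least
$$(1+\alpha)^{-1/2}e^{-(U-a)^2/(2\alpha)}\ge1-\alpha.$$
Given $\boldsymbol\xi$, the $X_i'$ are independent, and the law of each dominates $(1-\alpha)\mathcal N(U,1+\alpha)$. As $(1-\alpha)^2\ge1-\varepsilon$, this law equals $(1-\varepsilon)\mathcal N(a,1)+\varepsilon\pi_{i,\boldsymbol\xi}$ for some probability measure $\pi_{i,\boldsymbol\xi}$.

We now define the actual block. Given $\boldsymbol\xi$, draw $Z_i\sim\pi_{i,\boldsymbol\xi}$ independently if $|U-a|\le\alpha$, and set $\mathbf Z=\mathbf 0$ otherwise. Draw $\mathbf X_0\sim\mathcal N(a\mathbf 1,I_K)$ independently of $(\boldsymbol\xi,\mathbf Z)$.

By Hoeffding's inequality, $\mathrm P(|U-a|>\alpha)\le2(4np)^{-2}$. The sample is thus within total variation distance $\frac18$ of an invariant one, and within $\frac14$ of its own reflection. Since $a^2\ge\varepsilon^4K/(256\log(4np))$, the claim follows from (9). ∎

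### A.3 Proof of Corollary 3.5

Let $\mathbf G\sim\mathcal N(\mathbf 0,\frac12I_p)$ and, independently, let $\mathbf d'$ be a copy of $\mathbf d$. Consider the two models
$$\mathbf X_0=\mathbf G,\ \ \mathbf Z=\mathbf G+\mathbf 1/\sqrt{2\varepsilon},\qquad\text{and}\qquad\mathbf X_0=\mathbf Z=\mathbf G+\mathbf d'/\sqrt{2\varepsilon}.$$
Both lie in $\mathcal C(0,\varepsilon,1)$ and give the same law of $\mathbf X$. Their clean means differ by $\sqrt{\varepsilon/2}$ in each component. Hence $\varrho_{\rm eq}\ge\varrho_{\rm all}\ge\varepsilon/8$.

For the upper bound on $\varrho_{\rm all}$, choose $\hat\mu_k$ so that $\sqrt\omega(x_k-\hat\mu_k)$ is admissible. On event 1 of Section A.1 this is possible, and (3) holds. Apply Lemma 3.2 to the one-dimensional model $X_k$, for which $\mathrm E|N|=2\varepsilon$ and $v\le\sqrt\omega$. It gives $\sqrt\omega\,|\hat\mu_k-\mu_{0,k}|\le B\varepsilon$ for all $k$, so $\varrho_{\rm all}\le B\varepsilon$.

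The remaining statements follow from Theorem 3.4 and from Theorem 3.3 with $\delta=\frac14$. ∎

### A.4 Proof of Lemma 3.2

Let $\mathbf u$ be the gradient of $\ell$. Put $\mathbf W:=\mathbf Z-\mathbf X_0$ and $a_i:=\zeta_iu_iW_i/2$. Then
$$T=\ell(\mathbf X_0)+\sum_ia_i(1+r_i).$$
Let $Q:=\sum_ia_i^2$, and let $\mathcal G$ be the $\sigma$-field generated by $(\mathbf X_0,\mathbf Z,\boldsymbol\zeta)$. Given $\mathcal G$, only the signs $r_i$ are random, so Lemma A.1 applies.

By (3) and (6), $\mathrm P(|T|>1)\le\min(2\varepsilon,\frac12-\gamma)$. Lemma A.1(b) then gives $\mathrm P(Q>16)\le4\varepsilon$ and $\mathrm P(Q>16,|T|\le1)\le\frac12$. Thus the event $F:=\{Q\le16,\ |T|\le1\}$ satisfies
$$\mathrm P(F)\ge\gamma,\qquad\mathrm P(F^c)\le6\varepsilon.\tag{11}$$

**Block estimates.** Partition the indices into consecutive blocks $I$ of length $M+1$, the last possibly shorter. The odd-numbered blocks are mutually independent, and so are the even-numbered ones. Define
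$$Q_I:=\sum_{i\in I}a_i^2,\qquad q_I:=\min(Q_I,16),\qquad n_I:=\sum_{i\in I}\zeta_i.$$

Let $x:=\mathrm E[e^{-Q/16}]$. By (11), $x\ge\gamma/e$. By Lemma A.1(a), $1-x\le\mathrm E[\min(Q/16,1)]\le22\varepsilon$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the blocks of either parity satisfy
$$x\le\prod_I\mathrm E[e^{-q_I/16}]\le\exp\Big(-\frac1{32}\sum_I\mathrm E[q_I]\Big).$$
Using $\log(1/x)\le(1-x)/x$ and adding the two parities, we find
$$\sum_I\mathrm E[q_I]\le B\varepsilon.\tag{12}$$

To insert the factor $n_I$, condition on $\mathbf W$, writing $\mathrm E_W$ for the conditional expectation. With $t_i:=\min(u_i^2W_i^2/4,16)$ we have $q_I=\min(\sum_{i\in I}\zeta_it_i,16)$. Switching $\zeta_i$ from zero to one raises $q_I$ by at most $t_i$, so
$$\mathrm E_W[\zeta_iq_I]\le2\varepsilon\,(\mathrm E_W[q_I]+t_i).$$
Moreover, $q_I\ge\max_{i\in I}\zeta_it_i\ge\sum_{i\in I}\zeta_it_i/n_I$, with $0/0:=0$. Given $\zeta_i=1$, the mean of $n_I$ is at most $1+2\varepsilon M$. Jensen's inequality therefore gives
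$$\mathrm E_W[q_I]\ge\frac{2\varepsilon}{1+2\varepsilon M}\sum_{i\in I}t_i.$$
The last two displays imply $\mathrm E_W[n_Iq_I]\le(2+4\varepsilon M)\,\mathrm E_W[q_I]$. With (12),
$$S:=\sum_I\mathrm E[n_Iq_I]\le B\varepsilon L.\tag{13}$$

Let $J$ be the union of the blocks with $Q_I\le16$. This set is $\mathcal G$-measurable. Put
$$A:=\sum_{i\in J}a_i,\qquad D:=\sum_{i\in J}a_i(1+r_i),\qquad H:=\sum_{i\notin J}\zeta_i.$$
The contributions of a block to $A$ and $D$ depend on that block alone. By Cauchy–Schwarz, their squares are at most $n_Iq_I$ and $4n_Iq_I$. Splitting by parity yields
$$\operatorname{Var}[A]\le2S,\qquad\operatorname{Var}[D]\le8S,\qquad\mathrm E[D]=\mathrm E[A].\tag{14}$$
Furthermore, $\mathrm E[H]\le S/16$ and $\mathrm P(H>0)\le\mathrm P(Q>16)\le4\varepsilon$.

**Covariance with $N$.** The variable $T-a_ir_i$ does not involve $r_i$, so
$$\mathrm E[\psi(T)\zeta_ir_i\mid\mathcal G]=\mathrm E\big[(\psi(T)-\psi(T-a_ir_i))\zeta_ir_i\mid\mathcal G\big].$$
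By Taylor's theorem, this differs from $a_i\mathrm E[\psi'(T)\mid\mathcal G]$ by at most $a_i^2/2$. We use this for $i\in J$, where the errors add up to at most $\frac12\sum_Iq_I$. For the other indices,
$$\mathrm E\Big|\psi(T)\sum_{i\notin J}\zeta_ir_i\Big|\le\mathrm E[\sqrt H]\le\sqrt{\mathrm P(H>0)\,\mathrm E[H]}\le\sqrt{\varepsilon S}.$$
By (12) and (13), we conclude that $|\mathrm E[\psi(T)N]-\mathrm E[A\psi'(T)]|\le B\varepsilon\sqrt L$.

Since $0\le1-\psi'(t)\le\min(|t|,1)$, we have $\operatorname{Var}[\psi'(T)]\le2\varepsilon$. Thus $|\operatorname{Cov}(A,\psi'(T))|\le2\sqrt{\varepsilon S}$ by (14). Also $\mathrm E[\psi'(T)]\ge2^{-3/2}\,\mathrm P(|T|\le1)\ge\frac16$. Together these bounds give
$$|\mathrm E[A]|\le6\,|\mathrm E[\psi(T)N]|+B\varepsilon\sqrt L.\tag{15}$$

**Centering.** Let $Y:=\ell(\mathbf X_0)+D$. Then $\mathrm E[Y]=\ell(\boldsymbol\mu_0)+\mathrm E[A]$ and $\operatorname{sd}[Y]\le v+\sqrt{8S}$. On $F$, the set $J$ contains every index, so $Y=T$. Hence
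$$|\mathrm E[Y1_F]|\le|\mathrm E[\psi(T)]|+\mathrm P(F^c)+\tfrac12\mathrm E[T^21_F]\le9\varepsilon.$$
Since $\mathrm E[Y]\,\mathrm P(F)=\mathrm E[Y1_F]-\operatorname{Cov}(Y,1_F)$, it follows from (11) that
$$\gamma\,|\ell(\boldsymbol\mu_0)+\mathrm E[A]|\le9\varepsilon+(v+\sqrt{8S})\sqrt{6\varepsilon}.$$
Combined with (13) and (15), this proves the first claim.

**The bound on $v$.** On $F$ we have $\ell(\mathbf X_0)+\mathrm E[D]=T-(D-\mathrm E[D])$. Therefore
$$\mathrm E\big[(\ell(\mathbf X_0)+\mathrm E[D])^21_F\big]\le4\varepsilon+16S.$$
Put $h^2:=2(4\varepsilon+16S)/\gamma$. Markov's inequality and (11) give $\mathrm P(|\ell(\mathbf X_0)+\mathrm E[D]|\le h)\ge\gamma/2$. If $v>0$, the density condition bounds this probability by $2\kappa h/v$. Hence $v\le4\kappa h/\gamma\le B\kappa\sqrt{\varepsilon L}$. ∎

### A.5 Proof of Proposition 4.1

**Part (a).** The right derivative of $t\mapsto\mathrm E\|\mathbf d-t\mathbf 1/\sqrt p\|$ at zero is
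$$(1-\varepsilon)^p-\mathrm E\sqrt{|\mathbf d|/p}\le(1-\varepsilon)^p-\varepsilon<0.$$
So there are $\mathbf y$ and $c>0$ with $\mathrm E\|\mathbf d-\mathbf y\|=\mathrm E\|\mathbf d\|-c$. Since $\mathbf X=\mathbf X_0+z\mathbf d$ and $\mathrm E\|\mathbf X_0\|\le\sqrt p$,
$$z\mathrm E\|\mathbf d\|-\|\mathbf m_G\|-\sqrt p\le\mathrm E\|\mathbf X-\mathbf m_G\|\le\mathrm E\|\mathbf X-z\mathbf y\|\le z\mathrm E\|\mathbf d\|-cz+\sqrt p.$$
Thus $\|\mathbf m_G\|\ge cz-2\sqrt p$.

**Part (b).** The vector $\mathbf X$ has mean $\boldsymbol\mu=\varepsilon z\mathbf 1$ and covariance $s^2I_p$, where $1\le s^2\le1+\varepsilon z^2$. For a unit vector $\mathbf u$, the mean absolute deviation of $\langle\mathbf u,\mathbf X\rangle$ from its median is at most $s$. So the median is within $s$ of $\langle\mathbf u,\boldsymbol\mu\rangle$, and the MAD is at most $2s$. The MAD is at least $2/3$, because $\langle\mathbf u,\mathbf X\rangle$ has an independent standard normal summand.

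Consequently, (5) is at most $3s/2$ at $\boldsymbol\mu$, and hence also at $\mathbf m_P$. This gives $\|\mathbf m_P-\boldsymbol\mu\|\le3s^2+s\le4s^2$, and
$$\|\mathbf m_P\|\ge\varepsilon z\sqrt p-4-4\varepsilon z^2=\varepsilon p/16-4.\qquad∎$$

### A.6 Additional Lemmas

**Lemma A.1.** *Let $T=c+\sum_ia_ir_i$ with fixed reals $c,a_i$ and independent uniform signs $r_i$. Put $Q=\sum_ia_i^2$.*

*(a) $\mathrm E[\min(T^2,1)]\ge\frac3{32}\min(Q/16,1)$.*

*(b) If $Q>16$, then $\mathrm P(|T|\le1)\le\frac12$.*

*Proof.* The symmetric variable $Y=T-c$ has $\mathrm E[Y^4]\le3Q^2$. The Paley–Zygmund inequality gives $\mathrm P(Y^2\ge Q/4)\ge\frac3{16}$. With probability at least $\frac3{32}$, this event occurs together with $cY\ge0$, and then $T^2\ge Q/4$. This proves (a).

If some $|a_i|>1$, flipping $r_i$ moves $T$ by more than $2$, which implies (b). Otherwise, use the Berry–Esseen theorem with constant $0.56$ (Shevtsova, 2010). It bounds the Kolmogorov distance between $Y/\sqrt Q$ and the standard normal law by $0.56\sum_i|a_i|^3/Q^{3/2}\le0.56/\sqrt Q$. Thus $\mathrm P(|T|\le1)\le(\sqrt{2/\pi}+1.12)/\sqrt Q<\frac12$. ∎

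**Lemma A.2.** *Let $\varphi:\mathbb R\to[-1,1]$ be continuous and monotone. Let $(\mathbf x_j,Y_j)$ be independent copies of a pair $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. Then, for an absolute constant $B$,*
$$\mathrm E\sup_{\ell\text{ affine}}\Big|\frac1n\sum_j\varphi(\ell(\mathbf x_j))Y_j-\mathrm E[\varphi(\ell(\mathbf X))Y]\Big|\le B\sqrt{p\,\mathrm E[Y^2]/n}.$$

*Proof.* We use van der Vaart and Wellner (1996). The functions $\varphi\circ\ell$ form a VC-subgraph class of index $\mathcal O(p)$ (Lemmas 2.6.15 and 2.6.18). Under every probability measure, their $L^2$ covering number at radius $t\in(0,1)$ is at most $(B/t)^{Bp}$ (Theorem 2.6.7). Reweighting the measure by $y^2$ gives the same bound for the functions $\varphi(\ell(\mathbf x))y$, relative to the envelope $|y|$. The uniform entropy integral is therefore $\mathcal O(\sqrt p)$, and the maximal inequality in Theorem 2.14.1 gives the claim. ∎

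**Lemma A.3.** *Let $\mathbf g\in[-1,1]^p$ be $M$-dependent with $\operatorname{Var}[g_k]\le2\varepsilon$ for all $k$, and let $n\ge p/\varepsilon^2$. With probability at least $1-\delta$, the sample covariance matrix of $n$ independent copies of $\mathbf g$ has operator norm at most $B(\delta)\,\varepsilon(M+1)$.*

*Proof.* The matrix $\operatorname{Var}[\mathbf g]$ is banded, so its norm is at most $2\varepsilon(2M+1)$. Put $\mathbf h=\mathbf g-\mathrm E[\mathbf g]$. Components in the same residue class modulo $M+1$ are independent. Hölder's inequality across these classes and Hoeffding's lemma give
$$\mathrm E[e^{\langle\mathbf w,\mathbf h\rangle}]\le e^{(M+1)\|\mathbf w\|^2/2}.$$
For unit $\mathbf w$, the variable $\langle\mathbf w,\mathbf h\rangle^2$ is therefore subexponential with scale $\mathcal O(M+1)$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere with at most $9^p$ points. With probability at least $1-\delta$,
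$$\Big\|\frac1n\sum_j\mathbf h_j\mathbf h_j^\top-\operatorname{Var}[\mathbf g]\Big\|_{\rm op}\le B(M+1)\sqrt{p/n}\le B\varepsilon(M+1).$$
The sample covariance matrix is bounded above by $\frac1n\sum_j\mathbf h_j\mathbf h_j^\top$ in the positive semidefinite order. ∎
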